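# When Are Input Gradients Worse Than Random?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Jain and Netrapalli [1] observed that in standard ResNets the pixels with the largest input gradients predict the label *worse* than those with the smallest, and that adversarial training reverses this. Their theory covers one-hidden-layer fully connected networks and yields ties between signal and non-signal blocks. Those ties cannot produce an inverted ranking. We prove both the inversion and its reversal, on their block distribution, for convolutional ReLU networks.

1. We determine all max-margin classifiers at **every depth and width**. Under standard training, the signal block never has a larger gradient than any noise block. For at least one label it is ranked strictly last, and on average it receives at most half the gradient of the background.
2. Under adversarial training the solution changes discontinuously at an explicit radius of order $1/d$, where $d$ is the number of blocks. The radius does not depend on depth. At small unmasking levels, the DiffROAR score jumps there from nearly $-1/2$ to nearly $+1/2$, the two extremes of its range.
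3. For one hidden layer and any signal amplitude above one, **gradient flow** from random initialization, on any training set containing both labels, reaches zero test error while ranking the signal strictly last on almost every input.

## 1 Introduction

Input gradient attributions [2] rank the parts of an input by the size of the gradient of the logit. They are useful only if the following premise, isolated in [1], holds.

> **Assumption (A).** Parts of the input with larger gradient matter more for the prediction than parts with smaller gradient.

**The observed inversion.** The DiffROAR score of [1] tests (A). It is the accuracy attainable from the top-ranked features minus the accuracy attainable from the bottom-ranked ones. The main experiments in [1] show three behaviors. Standard multilayer perceptrons (MLPs) score near or above zero. Standard ResNets score *below* zero when few pixels are kept. Adversarially trained models score above zero.

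**Leakage does not account for it.** In the model of [1], a signal appears in one of the first $d/2$ of $d$ noisy blocks. Theorem 1 of [1] exhibits a max-margin MLP whose gradient has equal size on those $d/2$ blocks and vanishes on the others. This is called feature leakage. The bottom-ranked blocks of that classifier are pure noise, so its DiffROAR score is nonnegative at levels up to $d/2$. The negative scores remained unexplained, and the effect of adversarial training was conjectured only.

**Convolution inverts the ranking.** We keep the distribution and use convolutional networks. Two kinds of first-layer unit then compete.

- A unit with positive bias is active on the whole segment between the classes, so it gains margin from both. The cheapest such unit switches off exactly where the opposite class begins. It is therefore active on *all* background blocks but on only *half* of the signals.
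- A unit with negative bias ignores the background, but gains margin from only one class.

The first kind wins until the total noise over the image, natural or adversarial, becomes large enough. The main work is to prove that no network of any depth does better than these two units, and that no other first-layer unit occurs in an optimum.

**Paper organization.** Section 2 reviews earlier work and Section 3 gives the setting. Section 4 treats max-margin networks and Section 5 treats gradient flow. The appendices contain all proofs.

## 2 Related work

**Failures of input gradients.** Hooker et al. [3] found gradients no better than random under retraining. Saturation is a known way for an important feature to have a small gradient [4, 5]. We show that training forces saturation on the signal and avoids it on the background. Masks can themselves reveal the label [6], and our DiffROAR bounds account for this.

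**Effect of adversarial robustness.** Robustness has been linked to gradient alignment [7], to sparse attributions [8] and to gradients lying on a signal manifold [9]. Lunk et al. [10] prove that, for two-layer networks and a vanishing budget, a total-variation form of adversarial training selects a Bayes classifier with small gradient and Barron norms. Allen-Zhu and Li [11] prove that adversarial training purifies the weights of two-layer networks. Madry et al. [12] observed thresholding filters in robust MNIST networks. To our knowledge, no earlier result proves an inverted ranking or locates its reversal.

**Max-margin networks.** Margin maximization is the usual idealization of long training and of weak weight decay [13, 14]. For two-layer MLPs on cluster data, training leads to non-robust, feature-averaging solutions [15, 16]. Shallow convolutional networks admit convex reformulations [17].

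Our proofs borrow three ideas. The first is the choice in [1] of extreme noise patterns as witnesses; the MLP found there also has its kinks at the edge of the data. The second is layer peeling, from norm-based capacity bounds [18, 19]. The third is the separation of each neuron's direction from its norm [20, 21]. The new ingredient is a pair of sublinear functionals that together pass through ReLU layers without loss.

## 3 Setting

**Dataset.** An input consists of blocks $x_i\in\mathbb R^{\tilde d}$, indexed by $i\in\mathbb Z_d$. Fix a unit vector $u$ and $\eta>0$. The distribution $\mathcal D$ is given by
$$x_i=A\,y\,u\,\mathbf 1[i=j]+\eta\zeta_i. \tag{1}$$
The label $y$ is uniform on $\{\pm1\}$, the $\zeta_i$ are uniform in the unit ball, and the signal position $j$ has any distribution. All of these are independent. Except in Section 5 and Appendix C we take $A=1$. With $j$ uniform on $[d/2]$, this is the distribution of [1].

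An adversary may move each block by Euclidean distance $\epsilon\ge0$. For $\tilde d=1$ this is the $\ell_\infty$ adversary. Put $\rho=\eta+\epsilon$, and let $X_y$ be the set of inputs reachable from the support of class $y$. Standard training is the case $\epsilon=0$.

**Model.** Let $\phi(t)=t_+=\max(t,0)$. The network has $L\ge1$ circular convolutional layers, with kernel sizes $K_l\le d$ and arbitrary widths:
$$h^1_{c,i}=\phi\Big(\sum_{\tau=0}^{K_1-1}\langle w^1_{c\tau},x_{i+\tau}\rangle+b_c\Big),\qquad h^l_{c,i}=\phi\Big(\sum_{c'}\sum_{\tau=0}^{K_l-1}w^l_{cc'\tau}h^{l-1}_{c',i+\tau}\Big),$$
$$F(x)=\sum_c v_c\sum_i h^L_{c,i},\qquad f=F+c_0 .$$
Let $\theta$ collect all parameters except the intercept $c_0$. As in [1], the norm of $\theta$ includes the first-layer biases. A *max-margin network* solves
$$\max_{\|\theta\|^2\le L+1,\ c_0\in\mathbb R}\ \ \min_{y}\min_{x\in X_y}\ y f(x). \tag{2}$$

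Write $K=K_1$, and set $K_2=1$ if $L=1$. Let
$$R=\min\Big\{d,\ 1+\sum_l(K_l-1)\Big\},\qquad r=K+K_2-1,\qquad N=\sqrt{K_2\cdots K_L},$$
with $N=1$ if $L=1$. Thus $R$ is the receptive field of the network, and $r$ is that of its first two layers. We work in either of two regimes.

- **(R1)** $d\ge4KK_2$ and $\rho\le\frac1{10d}$. This is the noise level of [1]. The receptive field may cover the whole input.
- **(R2)** $d\ge4R$ and $\rho\le\frac1{20KR}$. This allows budgets that do not shrink with $d$.

**DiffROAR.** The saliency of block $i$ is $\sigma_i=\|\nabla_{x_i}f(x)\|$. Blocks are ranked by saliency, with ties broken by an independent uniformly random order. The top-$k$ input keeps the $k$ highest-ranked blocks and zeroes the others. The bottom-$k$ input is defined likewise.

The predictive power of either input is the best accuracy that the architecture attains on it. Following [1], $\mathrm{DiffROAR}(k)$ is top-$k$ predictive power minus bottom-$k$ predictive power. It lies in $[-\frac12,\frac12]$ and equals $0$ for a random ranking.

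## 4 Input gradients of max-margin convolutional networks

**The two competing units.** Define
$$\gamma_{\rm inv}=\frac{2K(1-d\rho)}{\sqrt{K+(1-K\rho)^2}},\qquad \gamma_{\rm loc}=\frac{K(1-2K\rho)}{\sqrt{K+K^2\rho^2}},\qquad \gamma=\max\{\gamma_{\rm inv},\gamma_{\rm loc}\}.$$
There is a unique $\rho_c\in(0,1/d)$ at which $\gamma_{\rm inv}=\gamma_{\rm loc}$, and $\gamma_{\rm inv}$ is the larger exactly when $\rho<\rho_c$ (Appendix A.1). This radius depends only on $d$ and $K$. It satisfies
$$\rho_c>\frac1{10d},\qquad d\rho_c\to1-\tfrac12\sqrt{1+1/K}\quad\text{as }d\to\infty.$$
Regime (R2) contains both sides of $\rho_c$ whenever $d\ge20KR$. Let $z_i(x)=\sum_{\tau=0}^{K-1}\langle u,x_{i+\tau}\rangle$.

**Theorem 1 (all max-margin networks).** *Assume (R1) or (R2). The value of (2) is $N\gamma/2$. Suppose $\rho\ne\rho_c$, and put*
$$\beta=\begin{cases}1-K\rho,&\rho<\rho_c,\\-K\rho,&\rho>\rho_c,\end{cases}\qquad C=\frac N{\sqrt{K+\beta^2}}.$$
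*For every max-margin network there are $\pi_+,\pi_-\ge0$ with $\pi_++\pi_-=1$, and a sign $s$, such that with*
$$G_i=\pi_+\phi(z_i+\beta)-\pi_-\phi(-z_i+\beta)$$
*we have, on all inputs,*
$$F=C\sum_iG_i\quad(L=1),\qquad F=sC\sum_n\phi\Big(\frac s{K_2}\sum_{\tau=0}^{K_2-1}G_{n+\tau}\Big)\quad(L\ge2). \tag{3}$$
*If $L\ge2$ and $\rho>\rho_c$, then $\pi_s=1$.*

**Consequences for attribution.** Let $\operatorname{dist}$ denote distance on the cycle $\mathbb Z_d$.

**Theorem 2 (inversion and reversal).** *In the setting of Theorem 1, every max-margin network satisfies the following. Statements about saliency hold almost surely under $\mathcal D$.*

*(a) Let $\rho<\rho_c$. Every block has $\sigma_i\le CK$, with equality if $\operatorname{dist}(i,j)\ge r$. The signal block satisfies*
$$\sigma_j\le\pi_yCK,\qquad \sigma_j\le\sigma_i-\frac{C(1-\pi_y)}{K_2}\quad\text{for all }i\ne j.$$
*For $1\le k<d$,*
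$$\mathrm{DiffROAR}(k)\le-\frac12\Big(1-\frac{(2r-1)k}d\Big).$$

*(b) Let $\rho>\rho_c$. Then $\sigma_i=C\pi_y\,(K-\operatorname{dist}(i,j))_+$. For $1\le k<d$,*
$$\mathrm{DiffROAR}(k)\ge\frac12\Big(1-\frac{(2r-1)k}d\Big).$$

Part (a) covers standard training at every positive noise level allowed in [1]. The signal then ranks no higher than even the blocks that never carry a signal. Since $\pi_++\pi_-=1$, its mean saliency is at most $CK/2$.

If some $\pi_y$ is zero, the comparison with the signal is strict for one label and is a tie for the other. This exception disappears under the conventions of [1], which use one hidden layer and no intercept.

**Corollary 3.** *In the setting of Theorem 1, let $L=1$, let the width be at least two, and fix $c_0=0$. The max-margin function is unique and has $\pi_\pm=\frac12$. Almost surely, and for all $1\le k<d$:*

| | $\sigma_i/C$ | rank of the signal | $\mathrm{DiffROAR}(k)$ |
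|---|---|---|---|
| $\rho<\rho_c$ | $K-\frac12(K-\operatorname{dist}(i,j))_+$ | strictly last | $-1/2$ |
| $\rho>\rho_c$ | $\frac12(K-\operatorname{dist}(i,j))_+$ | strictly first | $+1/2$ |

Below $\rho_c$, the saliency map has a triangular hole at the object. Above $\rho_c$, it has a triangular peak.

**Robust accuracy does not suffice.** For $\eta<\rho_c$, the function $\sum_i[\phi(z_i+1-K\eta)-(1-K\eta)]$ is a standard max-margin classifier, up to scale. At any radius $\rho\in[\eta,1/d)$, its worst-case margin is $K(1-d\rho)>0$ (Appendix A.4).

So for $\rho_c<\rho<1/d$, an inverted network already has perfect robust accuracy. The attribution is repaired by maximizing the robust *margin*.

## 5 Input gradients along gradient flow

Theorem 1 concerns global optima. When $A=1$, the optimal kink lies at the edge of the signal cluster. When $A>1$, the signal lies strictly beyond the kink, and we can follow training itself.

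**Training.** Let $L=K=1$, with $M$ channels. Take any finite training set $\{(x^n,y_n)\}$ in the support of $\mathcal D$ that contains both labels. We run gradient flow on the logistic loss with the intercept fitted exactly:
$$\mathcal L(\theta)=\min_{c_0}\sum_n\log\big(1+e^{-y_n(F(x^n)+c_0)}\big).$$
A gradient flow is a locally absolutely continuous curve on $[0,\infty)$ that obeys the chain-rule equations at almost every time. The values $\phi'(0)\in[0,1]$ may be chosen arbitrarily.

For any $\varsigma>0$, initialize independently $w_c\sim\mathcal N(0,\varsigma^2I/\tilde d)$ and $b_c\sim\mathcal N(0,\varsigma^2)$. Set $v_c=\pm\|(w_c,b_c)\|$ with independent fair signs.

**Theorem 4.** *For every $A>1$ there is $\eta_0(A)>0$ such that the following holds whenever $d\ge2$ and $\eta\le\eta_0(A)/d$. With probability at least $1-2e^{-M/26}$, every gradient flow satisfies, at all sufficiently large times:*

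1. *The network classifies the entire support of $\mathcal D$ correctly.*
2. *Almost surely, $\sigma_j<\sigma_i$ for all $i\ne j$. For one of the two labels, $\sigma_j\le0.6\,\sigma_i$.*
3. *$\mathrm{DiffROAR}(k)=-\frac12$ for all $1\le k<d$.*

## 6 Discussion and conclusion

Together with the MLP result of [1], these theorems reproduce the observed signs of DiffROAR on a single distribution. The score is nonnegative for the standard MLP, negative for standard convolutional networks, and positive after sufficiently strong adversarial training. The mechanism is testable: first-layer units of standard networks should be active more often on the background than on the object, and the opposite should hold for robust networks.

The data model is stylized, and we do not claim that this mechanism dominates in trained ResNets. The deep results concern global optima, with hidden biases in the first layer only and a free intercept. Convergence is proved only for standard training of one hidden layer. We do not address the conjecture of [1] on robust MLPs.

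## Appendix A: Proof of Theorem 1

With the best intercept, the margin is half of
$$\mathrm{gap}(F)=\min_{X_+}F-\max_{X_-}F.$$
The function $F$ is positively homogeneous in each of its $L+1$ layers, and the optimum is positive by the construction in A.4. By the AM–GM inequality, every layer of an optimal network has norm one. We therefore consider only networks with this normalization. Since $F$ is shift invariant, we place the signal at $j=0$.

### A.1 Constants

Both regimes give $K\le r\le d/4$, $R\rho\le\frac1{10}$ and $KK_2\rho\le\frac1{20}$.

On $(0,1/d)$, the derivative of $\log(\gamma_{\rm inv}/\gamma_{\rm loc})$ in $\rho$ is
$$-\frac d{1-d\rho}+\frac{2K}{1-2K\rho}+\frac{K(1-K\rho)}{K+(1-K\rho)^2}+\frac{K\rho}{1+K\rho^2}\le-\frac d2+1+\frac14<0.$$
For $\rho\le\frac1{10d}$ we have
$$\gamma_{\rm inv}\ge0.9\sqrt{2K}>1.27\sqrt K,\qquad \gamma_{\rm loc}\le\sqrt K. \tag{4}$$
For $\rho\ge1/d$ we have $\gamma_{\rm inv}\le0$. Hence $\rho_c$ exists, is unique and exceeds $\frac1{10d}$. The limit of $d\rho_c$ follows from the defining equation, since $\rho_c\to0$.

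Set
$$\kappa=\min\Big\{d,\frac{1-1/(6K)}{2\rho}\Big\},\qquad\mu=2\kappa\rho<1,\qquad\beta_1=1-K\rho,\qquad\Gamma=\frac{(2-\mu)K}{\sqrt{K+\beta_1^2}},$$
$$\chi=\frac{1-2K\rho}{1+K\rho^2},\qquad\lambda=1+\rho\chi\le1.05,\qquad\omega=(1+\lambda)\rho.$$
Then $1-K\omega=\chi$ and $R\omega<\frac14$. In (R1) we have $\kappa=d$, and in (R2) we have $\kappa\ge4R$.

**Lemma 5.** *We have $\max\{\mu,\frac12\}\sqrt K<\gamma$ and $\Gamma\le\gamma$. If $\rho>\rho_c$, then $\Gamma<\gamma$.*

*Proof.* In (R1) the first claim follows from (4). In (R2) we have $K^2\rho\le\frac1{20}$, so
$$\gamma_{\rm loc}/\sqrt K\ge1-2K\rho-K\rho^2/2\ge1-0.102/K>1-1/(6K).$$
This again gives the first claim.

If $\kappa=d$, then $\Gamma=\gamma_{\rm inv}$ and the other claims follow. If $\kappa<d$, we are in (R2), and $\beta_1\ge0.95$. Concavity gives $\sqrt{1+\beta_1^2/K}\ge1+0.379/K$. Since
$$(1-0.102/K)(1+0.379/K)>1+1/(6K)=2-\mu,$$
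we obtain $\Gamma<\gamma_{\rm loc}$. ∎

### A.2 Two functionals

A *map* is a shift-equivariant function $x\mapsto(g_i(x))_{i\in\mathbb Z_d}$. Every channel and every pre-activation is a map.

Let $n^\pm=\pm\rho(u,\dots,u)$. Let $x^+$ be $n^-$ with $u$ added to block $0$, and let $x^-=-x^+$. Then $x^\pm\in X_\pm$. For a map $g$, write
$$g^\pm=g_i(n^\pm)\ \ (\text{independent of }i),\qquad p_i=g_i(x^+),\qquad q_i=g_i(x^-).$$
For the maps of our network, $p_i=g^-$ and $q_i=g^+$ outside $I_0=\{-R+1,\dots,0\}$. Define
$$U(g)=\sum_i(p_i-g^-)_++\sum_i(g^+-q_i)_+-\kappa(g^+-g^-),$$
$$V(g)=\max_{|I|\le R}\ \sum_{i\in I}(p_i-\lambda g^+).$$
The empty set is allowed in $V$, so its summands may be replaced by their positive parts. We also use the auxiliary quantity $W(g)=|g^+-g^-|$. All three are sublinear and invariant under shifts of $g$.

If $\check g(x)=g(-x)$, then $U(-g)=U(\check g)$. Negating the first-layer filters replaces every channel $h$ by $\check h$. We call this *reflection*. It transfers statements about $U(h)$ to $U(-h)$.

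**Lemma 6.** *For the output map $g=\sum_cv_ch^L_c$, we have $\mathrm{gap}(F)\le U(g)$.*

*Proof.* Put
$$\Lambda_t=\sum_i(p_i-g^-)+\sum_i(g^+-q_i)-t(g^+-g^-).$$
Then $\Lambda_\kappa\le U(g)$ and $\mathrm{gap}(F)\le F(x^+)-F(x^-)=\Lambda_d$. This settles the case $\kappa=d$.

Otherwise $d\ge4R$. Take an arc of $\lceil d/2\rceil$ positions containing $\{-R+1,\dots,R-1\}$. Let $\bar n$ equal $-\rho u$ on the arc and $\rho u$ elsewhere. Let $\bar x$ be $\bar n$ with $u$ added to block $0$. Then $\pm\bar x\in X_\pm$, and
$$F(\bar x)-F(\bar n)=\sum_i(p_i-g^-),\qquad F(-\bar n)-F(-\bar x)=\sum_i(g^+-q_i).$$

If $d$ is even, $-\bar n$ is a shift of $\bar n$. If $d$ is odd, the two inputs have the same multiset of length-$R$ windows, except that $\bar n$ has one more all-negative window and one fewer all-positive window. In both cases $\mathrm{gap}(F)\le F(\bar x)-F(-\bar x)=\Lambda_t$ for some $t\in\{0,1\}$. Since $\Lambda_t$ is affine in $t$ and $1\le\kappa\le d$, we get $\mathrm{gap}(F)\le\Lambda_\kappa$. ∎

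Call a pre-activation $g$ *on* if $g^->0$, and *off* otherwise.

**Lemma 7 (passing through a ReLU).** *Let $g$ be a pre-activation and $h=\phi(g)$. Then $V(\pm h)\le V(\pm g)$ and $W(h)\le W(g)$. Moreover:*

- *If $g$ is on, then $U(h)\le U(g)$.*
- *If $g$ is off, then $U(h)\le V(h)+((1+\lambda)R-\kappa)\,W(h)$.*

*Proof.* We use $(\phi(a)-\phi(b))_+\le(a-b)_+$. Together with $\lambda\phi(g^+)=\phi(\lambda g^+)$, this gives the claims about $V$ and $W$. It also shows that no summand in the two sums of $U$ increases.

If $g$ is on, then $h^-=g^-$ and $h^+\ge g^+$. So the last term of $U$ does not increase either.

If $g$ is off, then $h^-=0$ and $h^+=W(h)$. Hence
$$U(h)\le\sum_{i\in I_0}\phi(p_i)+(R-\kappa)h^+\le V(h)+(\lambda R+R-\kappa)h^+.\qquad∎$$

### A.3 The first layer

**Lemma 8.** *Let $g$ be a first-layer pre-activation whose filter and bias have joint norm one.*

*(i) $V(g)\le\gamma_{\rm loc}$. Equality requires $g=(z-K\rho)/\sqrt{K+K^2\rho^2}$.*

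*(ii) If $g$ is on, then $U(\phi(g))\le\gamma$. Equality requires $\Gamma=\gamma$ and $g=(z+\beta_1)/\sqrt{K+\beta_1^2}$.*

*Proof.* Put $\alpha_\tau=\langle w_\tau,u\rangle$ and $S=\sum_\tau\alpha_\tau$. Then $g^\pm=b\pm\rho S$. At the $K$ positions that see the signal, $p_{-\tau}=g^-+\alpha_\tau$ and $q_{-\tau}=g^+-\alpha_\tau$.

(i) We have $g^--\lambda g^+=-\omega S-\rho\chi b$. Suppose $I$ has $n\le R$ positions, of which $m\le\min\{n,K\}$ see the signal. The sum over $I$ is a linear form in $(\alpha,b)$ with squared norm
$$D(m,n)=m(1-2n\omega)+n^2\Omega,\qquad\Omega=K\omega^2+\rho^2\chi^2\le\tfrac54K\omega^2.$$
Because $n\omega<\frac14$:

- $D(m,n)$ strictly increases in $m$;
- $D(n,n)$ strictly increases for $0\le n\le K$;
- $D(K,n)$ strictly decreases for $K\le n\le R$.

The unique maximum is therefore at $m=n=K$. There the coefficient vector is $\chi(1,\dots,1,-K\rho)$, whose norm is $\gamma_{\rm loc}$. Cauchy–Schwarz gives the bound and its equality case.

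(ii) Let $h=\phi(g)$, $P=\sum_\tau(\alpha_\tau)_+$ and $Q=\sum_\tau(-\alpha_\tau)_+$. Then $S=P-Q$ and $P+Q\le\sqrt K$.

*Case I: $g^+<0$.* Then $P<Q$, and by Lemma 5,
$$U(h)=P+\kappa g^-\le P+\mu(Q-P)\le\max\{\mu,\tfrac12\}(P+Q)<\gamma.$$

*Case II: $g^+\ge0$.* Let $n$ be the number of positive $\alpha_\tau$. Then
$$U(h)=P-\mu S+\sum_{\alpha_\tau>0}\min\{\alpha_\tau,\ b+\rho S\}.$$
Put
$$\vartheta=\frac{\beta_1(2-\mu)}{K+\beta_1^2}\in(0,1],\qquad\nu=2-\mu-\vartheta\beta_1=\frac{(2-\mu)K}{K+\beta_1^2},$$
so that $\vartheta K=\nu\beta_1$. Bound each minimum by $(1-\vartheta)\alpha_\tau+\vartheta(b+\rho S)$, and use $nS\le KP$. This gives
$$U(h)\le\nu P+\mu Q+\vartheta nb\le\sqrt{n\nu^2+(K-n)\mu^2+\vartheta^2n^2}.$$
The expression under the root is convex in $n$. It equals $K\mu^2<\gamma^2$ at $n=0$, and $\Gamma^2\le\gamma^2$ at $n=K$. So $U(h)\le\gamma$. Equality forces $n=K$, $\Gamma=\gamma$, and $(w,b)$ to be a positive multiple of $(u,\dots,u,\beta_1)$. ∎

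### A.4 The optimal margin

Let $a_c$ be the norm of the incoming parameters of channel $c$, so that $\sum_ca_c^2=1$ in each layer. Call the channel *live* if $a_c>0$. Put $N_l=\sqrt{K_2\cdots K_l}$, with $N_1=1$.

Let $T$ be $U$, $V$ or $W$. Suppose that $T(\pm h_c)\le\Theta a_c$ throughout layer $l-1$, where $\Theta>0$. Consider a pre-activation $g$ in layer $l$, with weights $w_{c\tau}$ of norm $a$. Sublinearity, shift invariance and Cauchy–Schwarz give
$$T(g)\le\sum_{c,\tau}|w_{c\tau}|\,T\big(\operatorname{sgn}(w_{c\tau})h_c\big)\le\Theta\sqrt{K_l}\,a. \tag{5}$$
If $a>0$, equality in (5) forces
$$|w_{c\tau}|=\frac{a\,a_c}{\sqrt{K_l}}\ \text{ for all }c,\tau,\qquad T\big(\operatorname{sgn}(w_{c\tau})h_c\big)=\Theta a_c\ \text{ for all live }c\text{ and all }\tau. \tag{6}$$
The same statements apply to $-g$. They also apply to the output map, with kernel size one and $a=1$.

We claim that every channel $h$ of norm $a$ in layer $l$ satisfies
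$$V(\pm h)\le\gamma_{\rm loc}N_la,\qquad W(h)\le2\rho\sqrt K\,N_la,\qquad U(\pm h)\le\gamma N_la. \tag{7}$$
The first two bounds follow by induction from Lemma 7 and (5). The base cases are Lemma 8(i) and $W(g)=2\rho|S|$.

For the third bound, reflection reduces us to $U(h)$. If the pre-activation is on, use Lemma 8(ii) when $l=1$, and Lemma 7 with (5) when $l\ge2$. If it is off, Lemma 7 and (4) give
$$\begin{aligned}U(h)&\le V(h)\le\gamma_{\rm loc}N_la&&\text{in (R2)},\\ U(h)&\le(\gamma_{\rm loc}+2\lambda d\rho\sqrt K)N_la\le1.21\sqrt K\,N_la&&\text{in (R1)}.\end{aligned} \tag{8}$$
Both bounds are at most $\gamma N_la$, so (7) holds. Lemma 6 and (5) now give $\mathrm{gap}(F)\le N\gamma$.

This bound is attained with one channel per layer. Use the first-layer unit $\phi(z+\beta)/\sqrt{K+\beta^2}$, later weights $1/\sqrt{K_l}$, and output weight one. Then
$$F=\frac N{\sqrt{K+\beta^2}}\sum_i\phi(z_i+\beta).$$
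This function is nondecreasing in each $\langle u,x_i\rangle$, so its gap is $F(x^+)-F(x^-)$.

- For $\beta=\beta_1$, no pre-activation at $x^\pm$ is negative, and $\sum_iz_i(x^\pm)=\pm K(1-d\rho)$. The gap is $N\gamma_{\rm inv}$.
- For $\beta=-K\rho$, we have $F(x^-)=0$. The gap is $N\gamma_{\rm loc}$.

The first computation also applies with the larger bias $1-K\eta$. This proves the statement on robust accuracy in Section 4.

### A.5 The optimal networks

Call a live channel *$s$-tight* if $U(sh)=\gamma N_la$. In an optimal network, (6) applies to the output map. Hence $|v_c|=a_c$, and each live channel of layer $L$ is $\operatorname{sgn}(v_c)$-tight. With $\beta$ as in the theorem, write
$$\varphi^s=\phi(sz+\beta)/\sqrt{K+\beta^2}.$$

**Case I: $\rho<\rho_c$.** Both bounds in (8) are strictly below $\gamma N_la$. So a $+$-tight channel has a pre-activation $g$ that is on.

- In layer one, the channel equals $a\varphi^+$, by Lemma 8(ii).
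- In a later layer, $U(h)=U(g)$ and (6) holds.

Reflection gives the corresponding statements for $-$-tight channels. Descending from the output, we find that every live channel is tight.

Now ascend through the layers. Inductively, if $h$ is $s$-tight, then $sh$ is a nondecreasing function of $(z_i)$. It is nonconstant because $U(sh)>0$. So each live channel $c$ has a unique sign $s_c$. By (6), the weights into a channel of sign $s$ are $s\,s_c\,a\,a_c/\sqrt{K_l}$, which continues the induction.

Put $H^l=\sum_cs_ca_ch^l_c$, a nondecreasing function of $(z_i)$. Then
$$F=\sum_iH^L_i,\qquad H^1=\frac G{\sqrt{K+\beta^2}},$$
where $\pi_s$ is the sum of $a_c^2$ over first-layer channels of sign $s$. Let $(\mathsf A_lH)_n$ be the average of $H_n,\dots,H_{n+K_l-1}$. A channel of sign $s$ in layer $l\ge2$ has pre-activation $s\,a\sqrt{K_l}\,\mathsf A_lH^{l-1}$.

Sign $+$ requires $(H^{l-1})^->0$. By reflection, sign $-$ requires $(H^{l-1})^+<0$. Monotonicity makes these incompatible. So each layer $l\ge2$ has a single sign $s$, and
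$$H^l=s\sqrt{K_l}\,\phi(s\mathsf A_lH^{l-1}).$$
For $l\ge3$, the map $H^{l-1}$ has constant sign. Layer $l$ must have that same sign, since otherwise it would vanish. Its ReLU therefore acts as the identity. Averaging preserves sums over positions, and (3) follows.

We record one more fact. Suppose $L\ge2$ and $s=+$. In layer two, the equality $U(h)=U(g)$ holds term by term, and $g^+\ge g^->0$. A negative $q_n$ would make one term strictly smaller. Thus
$$G^->0,\qquad(\mathsf A_2G)_n(x^-)\ge0\quad\text{for all }n. \tag{9}$$

**Case II: $\rho>\rho_c$.** Here (R2) holds and $\gamma=\gamma_{\rm loc}>\Gamma$. Call a map *$s$-pure* if it is a nonnegative combination of shifts of $\varphi^s$. Pure maps vanish at $n^\pm$.

*Claim 1. If a live channel has $V(sh)=\gamma N_la$, then $s=+$. Moreover, $h$ and all live channels in lower layers are $+$-pure.*

By Lemma 7, $V(sg)$ also attains its bound. Let $l=1$. By Lemma 8(i), $sg$ is a positive multiple of $z-K\rho$. If $s=-$, then $h^+=0$, so $V(-h)=0$, a contradiction.

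Let $l\ge2$. By (6) and induction, all lower live channels are $+$-pure and $s\,w_{c\tau}\ge0$. Hence $sg$ is $+$-pure. If $s=-$, then $h=0$, again a contradiction. So $s=+$ and $h=g$.

*Claim 2. If $h$ is $s$-tight, then $h$ and all live channels in lower layers are $s$-pure.*

By reflection, take $s=+$. Suppose the pre-activation is on. For $l=1$, this contradicts Lemma 8(ii). For $l\ge2$, (6) and induction make every live channel of layer $l-1$ pure. Then $g^-=0$, a contradiction. So the pre-activation is off. By (8), $V(h)=\gamma N_la$, and Claim 1 applies.

For $L=1$, Claim 2 and $|v_c|=a_c$ give (3). For $L\ge2$, a nonzero map cannot be pure of both signs, so all live channels share one sign $s$. Thus $F$ is a positive multiple of $s\sum_i\varphi^s_i$. The optimal gap fixes the multiple, which gives (3) with $\pi_s=1$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

Call $\{t,\dots,t+K-1\}$ *window $t$*. Almost surely, $|z_t|<K\rho$ if window $t$ misses $j$, and $yz_t>1-K\rho$ if it contains $j$.

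**Saliency for $\rho>\rho_c$.** At every depth, $F=C\sum_tG_t$. The slope of $G_t$ in $z_t$ is $\pi_y$ on windows containing $j$, and $0$ on the others. Exactly $(K-\operatorname{dist}(i,j))_+$ windows contain both $i$ and $j$. This gives the formula in (b).

**Saliency for $\rho<\rho_c$.** Now the slope is $\pi_y$ on windows containing $j$, and $1$ on the others.

Let $L\ge2$, and take $s=+$ by reflection. For fixed $y$ and $j$, each $(\mathsf A_2G)_n$ is affine on the support. It is therefore either constant there or almost surely nonzero. So the chain rule applies almost surely, with gates $e_n=\mathbf 1[(\mathsf A_2G)_n>0]$.

Let $m_n(i)$ count the windows among $n,\dots,n+K_2-1$ that contain $i$. Put $m^*=\max_nm_n(j)$. By shift invariance, $m_n(i)\le m^*$ for all $n$ and $i$. We show that
$$e_n=0\ \Longrightarrow\ m_n(j)=m^*. \tag{10}$$

If $y=+$, then every $z_t\ge-K\rho$. By (9) and monotonicity, all gates equal one.

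If $y=-$, note that $(\mathsf A_2G)_n(x^-)=G^+-m_n(j)/K_2$. By (9), this is at least $1/K_2$ whenever $m_n(j)<m^*$. Passing from $x^-$ to $x$ changes each $z_t$, and hence each $G_t$, by at most $2K\rho<1/K_2$. This proves (10).

For $L=1$, set every $e_n=1$. In all cases, define
$$B(i)=\frac1{K_2}\sum_ne_nm_n(i)=K-\frac1{K_2}\sum_{n:\,e_n=0}m_n(i).$$
By (10), $B(j)\le B(i)\le K$. The chain rule gives
$$\sigma_i=C\pi_yB(i)+\frac{C(1-\pi_y)}{K_2}\,\#\{(n,\tau):\ e_n=1,\ \text{window }n+\tau\text{ contains }i\text{ but not }j\},$$
where $0\le\tau<K_2$. In particular, $\sigma_i\le CK$ and $\sigma_j=C\pi_yB(j)$.

For $i\ne j$, some arc of length $r$ contains $i$ but not $j$. The corresponding gate equals one by (10), so the count is at least one. If $\operatorname{dist}(i,j)\ge r$, every such arc through $i$ misses $j$, and $\sigma_i=CK$. This proves the saliency statements in (a).

**DiffROAR.** In case (a), choose a label $y_0$ with $\pi_{y_0}<1$. When $y=y_0$, the signal is strictly last, so the bottom-$k$ input contains it. On bottom-$k$ inputs, the function
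$$\sum_i\phi\big(y_0\langle u,x_i\rangle-\tfrac12\big)-\tfrac14$$
is therefore positive exactly when $y=y_0$. This function and its negative belong to the architecture. So the bottom-$k$ predictive power is one.

Let $E$ be the event that the first $k$ blocks in the tie-breaking order are all at distance at least $r$ from $j$. Then $\Pr(E)\ge1-(2r-1)k/d$. On $E$, these blocks have maximal saliency, so they form the top $k$. Conditionally on $E$, the label is uniform and independent of the top-$k$ input, including its mask. No classifier then has accuracy above $1-\Pr(E)/2$. Hence $\mathrm{DiffROAR}(k)\le-\Pr(E)/2$.

In case (b), choose $y_0$ with $\pi_{y_0}>0$, and exchange top and bottom. Blocks at distance at least $r$ from $j$ now have the minimal saliency, zero. ∎

**Proof of Corollary 3.** With $\pi_\pm=\frac12$, the function $C\sum_iG_i$ uses two channels, is odd, and has gap $\gamma$. So it attains the value of (2) with $c_0=0$.

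Every optimum without an intercept is therefore an optimum of (2), and has the form (3). By monotonicity, its worst inputs are $x^\pm$, so $F(x^+)+F(x^-)=0$. On the other hand,
$$F(x^+)+F(x^-)=C(\pi_+-\pi_-)\sum_i\big[\phi(z_i(x^+)+\beta)+\phi(-z_i(x^+)+\beta)\big],$$
and the sum is positive. Hence $\pi_+=\pi_-$.

The saliency formulas follow from the slopes computed above. They depend only on $j$. For $k<d$, one of the two unmasked inputs always contains the signal, so it is classified perfectly by
$$\sum_i\big[\phi(\langle u,x_i\rangle-\tfrac12)-\phi(-\langle u,x_i\rangle-\tfrac12)\big].$$
The other never contains the signal and is independent of $y$. ∎

## Appendix C: Proof of Theorem 4

Put $\delta=2d\eta$. Every smallness condition on $\delta$ below depends only on $A$. Write
$$\theta_c=(w_c,b_c),\qquad\tilde x_i=(x_i,1),\qquad\mathbf p=(Au,1),\qquad\mathbf q=(-Au,1).$$

**Dynamics.** Let $\ell_n=1/(1+e^{y_nf(x^n)})$. Because the intercept is optimal, the $\ell_n$ have the same sum $Z>0$ over each class. The flow is
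$$\dot\theta_c=Zv_c\xi_c,\qquad\dot v_c=Z\langle\theta_c,\xi_c\rangle,\qquad\xi_c=\sum_n\frac{\ell_ny_n}Z\sum_i\phi'(\langle\theta_c,\tilde x^n_i\rangle)\,\tilde x^n_i.$$
It conserves $v_c^2-\|\theta_c\|^2$. Since $\xi_c$ is bounded, $\theta_c$ never vanishes. So $v_c=s_c\|\theta_c\|$ for a fixed sign $s_c$.

We use $\int Z\,dt$ as the new time, and denote derivatives in it by primes. The new time tends to infinity: otherwise the parameters would stay bounded, and then $Z$ would stay bounded below.

Consider a channel of sign $+$. Negating $w$ and swapping the labels handles sign $-$. Put $\hat\theta=\theta/\|\theta\|$. Then $\theta'=\|\theta\|\xi$ and $(\log\|\theta\|)'=\langle\hat\theta,\xi\rangle$. Removing the noise from the inputs changes $\langle\hat\theta,\xi\rangle$ by at most $\delta$, and the background terms then cancel between the classes. Hence
$$\big|(\log\|\theta\|)'-\phi(\langle\hat\theta,\mathbf p\rangle)+\phi(\langle\hat\theta,\mathbf q\rangle)\big|\le\delta. \tag{11}$$

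**An invariant cone.** Write $w=\alpha u+w^\perp$ with $w^\perp\perp u$. Let
$$\mathcal K=\{\,0<\alpha<2Ab,\ \ \|w^\perp\|<\alpha+b\,\}.$$
This open cone contains $\mathbf p$, and $\|w\|<(4A+1)b$ on it. Assume $(4A+1)\eta<\min\{1,A-1\}$ and $\delta<\frac12$.

A channel in $\mathcal K$ is active on every background block and every positive signal block in the support of $\mathcal D$. If also $\alpha\ge b$, it is inactive on every negative signal block. Therefore
$$\xi=\mathbf p-\vartheta\mathbf q+e,\qquad\vartheta\in[0,1],\qquad\|e\|\le\delta.$$
The last coordinate of $e$ is zero, and $\vartheta=0$ whenever $\alpha\ge b$. In coordinates,
$$\Big|\frac{\alpha'}{\|\theta\|}-A(1+\vartheta)\Big|\le\delta,\qquad\frac{b'}{\|\theta\|}=1-\vartheta,\qquad\frac{\|w^\perp\|'}{\|\theta\|}\le\delta.$$
So $\alpha$, $b$ and $\alpha+b-\|w^\perp\|$ do not decrease. The quantity $2Ab-\alpha$ increases when $\alpha\ge b$, and it exceeds $b$ otherwise. A channel that enters $\mathcal K$ therefore never leaves.

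**Alignment.** Let $\psi<\pi/2$ be the angle between $\theta\in\mathcal K$ and $\mathbf p$. Then
$$(\cos\psi)'\ge\|\mathbf p\|\sin^2\psi-\delta\sin\psi+\vartheta\Big(\frac{A^2-1}{\|\mathbf p\|}+\cos\psi\,\langle\hat\theta,\mathbf q\rangle\Big).$$
If $\vartheta>0$, then $\langle\hat\theta,\mathbf q\rangle\ge-\eta$. So the last term is nonnegative for small $\delta$.

Since $\|\mathbf p\|>\sqrt2$, we get $(\cos\psi)'\ge0.4\,\delta^2$ whenever $\sin\psi\ge\delta$. After a finite time, therefore, $\sin\psi\le\delta$ forever. For small $\delta$ this implies $\alpha\ge b$. By (11), $\log\|\theta\|$ then grows at rate at least $\|\mathbf p\|\sqrt{1-\delta^2}-\delta$.

**Aligned channels dominate.** Call a channel *good* if it ever enters the cone for its sign. There is $\Delta=\Delta(A)>0$ such that $\phi(\langle\hat\theta,\mathbf p\rangle)\le\|\mathbf p\|-\Delta$ outside $\mathcal K$. By (11), the other channels grow at rate at most $\|\mathbf p\|-\Delta+\delta$. For small $\delta$, this is strictly below the eventual rate of every good channel.

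A channel starts out good with sign $s$ if $s_c=s$, $s\langle w_c,u\rangle>0$ and $b_c>\|w_c\|$. Let $\bar\Phi$ be the standard Gaussian tail, which is convex and decreasing on $[0,\infty)$. By Jensen's inequality, this event has probability
$$\tfrac14\,\mathbb E\,\bar\Phi(\|w_c\|/\varsigma)\ge\tfrac14\bar\Phi(1)>\tfrac1{26}.$$
So with probability at least $1-2e^{-M/26}$, both signs have a good channel. We work on this event.

Let $m_\pm$ be the sum of $v_c^2$ over good channels of sign $\pm$, and let $m_0$ be the sum over all other channels. Then $m_\pm\to\infty$ and $m_0/m_\pm\to0$.

**Gradients.** Let $D_s$ be the sum of $v_cw_c$ over good channels of sign $s$. At large times,
$$\Big\|D_s-\frac{A\,m_s}{\|\mathbf p\|}\,u\Big\|\le2\delta m_s.$$
For small $\delta$, the cosine of the angle between $D_+$ and $D_-$ is thus at least $0.9$. Hence
$$\|D_++D_-\|\ge\|D_y\|+0.9\,\|D_{-y}\|.$$

All good channels are active on background blocks. On the signal block, exactly those of sign $y$ are active. Up to errors of norm at most $m_0$, the gradient is therefore $D_++D_-$ on each background block and $D_y$ on the signal block. Since $m_0=o(\|D_\pm\|)$, we eventually have $\sigma_j<\sigma_i$ for all $i\ne j$. For the label with the smaller $\|D_y\|$, the ratio $\sigma_j/\sigma_i$ is at most $1/1.9+o(1)$. This proves part 2.

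**DiffROAR.** The saliency of block $i$ is a function of $x_i$ alone. For $k<d$, the top-$k$ input is thus determined by $j$, the background noise and the tie-breaking order. It is independent of $y$. The bottom-$k$ input always contains the signal, so the detector of Appendix B classifies it perfectly. This proves part 3.

**Accuracy.** Put $m=m_++m_-+m_0$, and let $F_y$ be the value of $F$ on a noiseless input of class $y$. On the support of class $y$, we have $|F-F_y|\le\delta m/2$. At large times, each good channel contributes $v_c^2\|\mathbf p\|\cos\psi$ to $F_+-F_-$. Hence eventually $F_+-F_-\ge m$.

Suppose some positive input has $f\le0$. Then $f\le\delta m$ on the whole positive class, and $f\le-(1-\delta)m$ on the whole negative class. With $n_-$ negative training examples, this gives
$$\tfrac12e^{-\delta m}\le Z\le n_-\,e^{-(1-\delta)m},$$
which fails for large $m$. Negative inputs are handled symmetrically. This proves part 1. ∎
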